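\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Enc}{\mathit{Enc}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Trace}{\mathit{Trace}}
\newcommand{\mk}{\mathit{mk}}
\newcommand{\poly}{\mathrm{poly}}

\title{Fingerprinting Codes and the\\ Price of Black-Box Traitor Tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a lower bound for traitor tracing in the random oracle model that places no restriction on how keys are generated. Consider a scheme for $n$ users with $d$-bit keys and $\ell$-bit ciphertexts, whose decryption algorithm makes $T$ calls to a $\lambda$-bit oracle. If each round of calls uses its own part of the oracle's domain, then
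\[
\sqrt d\cdot \ell\ \ge\ \frac{n}{\poly(T,\lambda,\log n)},
\]
however many rounds there are. Without domain separation, the same bound holds for any constant number of rounds. It also holds relative to an ideal key-agreement oracle.

For schemes in this class with $T=\poly(\lambda)$, the dependence on $d$ and $\ell$ is optimal, and is attained by known constructions from fingerprinting codes. The previous bound (Tang and Zhang, TCC'17) was $\sqrt d\cdot\ell\ge\tilde\Omega(\sqrt n)$, and required the keys to be generated without the oracle. We obtain our result by constructing a differentially private pirate that makes $O(n^3)$ oracle queries.
\end{abstract}

\section{Introduction}

A \emph{traitor-tracing scheme}~\cite{CFN94} gives each of $n$ users a different key for the same encrypted broadcast. If some of the users build a working decoder from their keys, the broadcaster must be able to name one of them. The main measures of efficiency are the key length $d$ and the ciphertext length $\ell$.

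Two solutions use nothing more than ordinary encryption. One encrypts the message separately for every user, which gives short keys and $\ell\approx n$. The other distributes keys according to a fingerprinting code~\cite{BS98,Tar08}, which gives short ciphertexts and $d\approx n^2$~\cite{BN08,BP08}. Zhandry~\cite{Zha20} interpolates between them along the curve
\begin{equation}\label{eq:curve}
\sqrt d\cdot\ell\approx n .
\end{equation}
Here $\approx$ hides polynomial factors in the security parameter. Far better parameters are available from structured assumptions, such as pairings~\cite{BSW06,Zha20} and lattices~\cite{GKW18}. Can one get below~\eqref{eq:curve} with a hash function, or with public-key encryption used as a black box?

The same curve appears in differential privacy. Answering $2^\ell$ counting queries on $d$-bit records takes about $\sqrt d\cdot\ell$ records. The upper bound is due to Hardt and Rothblum~\cite{HR10}, and the lower bound to Bun, Ullman, and Vadhan~\cite{BUV14}. A private algorithm that is run on the users' keys produces an untraceable decoder~\cite{DNRRV09}, and in this way Bun et al.\ rederive the lower bound on the length of fingerprinting codes. Thus~\eqref{eq:curve} is the limit for \emph{unconditional} security. The argument says nothing about schemes that use a random oracle, since the private algorithm evaluates all $2^d$ possible keys and so makes exponentially many queries.

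Tang and Zhang~\cite{TZ17} gave a query-efficient private algorithm, and deduced that $d\,\ell^2\ge\tilde\Omega(n)$. Their theorem leaves two gaps. It is quadratically weaker than~\eqref{eq:curve}, which reads $d\,\ell^2\approx n^2$. It also assumes that the keys are generated without calling the oracle. This excludes the most natural way to shorten keys with a hash function, which is to derive many secrets from a few seeds, as in~\cite{NNL01}. We close both gaps for schemes whose decryption is fast and uses the oracle in an orderly way.

\begin{theorem}[Informal]\label{thm:i1}
Consider a secure traitor-tracing scheme in the random oracle model, with arbitrary key generation, encryption and tracing. Suppose that decryption makes $T$ oracle calls, and that different rounds of calls use disjoint parts of the oracle's domain. Then $\sqrt d\cdot\ell\ge n/\poly(T,\lambda,\log n)$.
\end{theorem}

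The hypothesis allows hash chains and key-derivation trees of any depth, as long as each call is tagged with its depth. When $T=\poly(\lambda)$, short ciphertexts force keys of length about $n^2$, and short keys force ciphertexts of length about $n$. So both of the classical solutions are optimal in this class, as is the curve between them.

Domain separation can be dropped at a cost that depends on adaptivity.

\begin{theorem}[Informal]\label{thm:i2}
If decryption makes $T$ arbitrary calls in $R$ rounds, then $\sqrt d\cdot\ell\ge n/(T\lambda\log n)^{O(R)}$.
\end{theorem}

Finally, black-box public-key cryptography does not change the answer.

\begin{theorem}[Informal]\label{thm:i3}
The bound of Theorem~\ref{thm:i2} also holds for schemes that use an ideal non-interactive key-agreement oracle.
\end{theorem}

Theorems~\ref{thm:i1} and~\ref{thm:i2} are the two extreme cases of Theorem~\ref{thm:main}. We do not settle the unrestricted problem. Our bounds become vacuous if decryption makes $n^{c}$ calls for a large enough constant $c$, or if it returns to the same part of the domain in many adaptive rounds. The theorem of~\cite{TZ17} has no such restriction on decryption, so its hypotheses and ours are incomparable.

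\subsection{Our Techniques}

\paragraph{Why Key Generation Matters.}
Suppose that user $i$ holds $(s_i,\,K\oplus H(s_i))$, where $K$ is a common secret. Without the oracle these keys are independent random strings, and no statistic of them is useful. The decoder must learn $K$, but it cannot query any $s_i$ without exposing user $i$. Now suppose instead that the users share a seed $s$ and decrypt with $H(s,r)$, where $r$ appears in the ciphertext. Then the decoder has to learn $s$ and query the real oracle. A general scheme can mix these behaviors, with secrets shared by groups of every size.

\paragraph{Simulating the Oracle.}
We run decryption with most oracle answers replaced by fresh random strings. True answers are kept in three places:
\begin{itemize}
\item a private \emph{patch} for each user, holding the positions that this user often queries;
\item a public \emph{list} for each ciphertext, holding the positions that many users query on it;
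\item a public \emph{dictionary}, holding the positions that are queried often on average over both users and ciphertexts.
\end{itemize}
All other positions are queried rarely. We show that resampling them is harmless if the keys, the ciphertexts and the pirate's own messages carry little information about the oracle. Lists for new ciphertexts are predicted by multiplicative weights, run over all possible pairs of a key and a patch. This computation never queries the oracle on behalf of an individual candidate.

\paragraph{Bounding What the Pirate Reveals.}
There is an apparent circularity. A dictionary with $M$ entries may reveal $M\lambda$ bits about the oracle, and tolerating that much information would require a dictionary with more than $M$ entries. We escape by using the privacy noise a second time. Because of the noise, the pirate's messages can be approximately simulated from a small random group of users. The information that they carry is therefore governed by the length of that group's \emph{original} keys, which is much smaller than the dictionary. The group's patches are long, but they cost nothing once decryption has moved on to a new part of the domain.

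\subsection{Other Related Work}

Our model, in which the adversary has unbounded time but makes polynomially many queries, is that of Impagliazzo and Rudich~\cite{IR89}. The idea of querying every likely position comes from their work and from that of Barak and Mahmoody~\cite{BM09}. Lemma~\ref{lem:resample} is a mutual-information variant of the presampling technique of Unruh~\cite{Unr07} and Coretti et al.~\cite{CDGS18}. Using a query-efficient private algorithm as a pirate is the approach of Tang and Zhang~\cite{TZ17}, which is the closest work to ours.

The connection between tracing and privacy has mostly been used in the other direction, to show that private data release is computationally hard~\cite{DNRRV09,Ull13}. Kowalczyk et al.~\cite{KMUW18} obtain such hardness from one-way functions, through a weakened form of traitor tracing. Our theorems concern the usual setting, in which the pirate can observe broadcasts.

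\section{Preliminaries}

Mutual information and KL divergence are measured in nats. A $b$-bit string therefore carries at most $b$ units of information.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $\mathcal A$ on $(\bits^d)^n$ is \emph{$(\varepsilon,\delta)$-differentially private} if $\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta$ for all events $S$ and all inputs $x,x'$ that differ in one entry.
\end{definition}

\begin{fact}[\cite{BS16}]\label{fact:gauss}
Suppose that $R$ adaptively chosen vectors, each of $\ell_2$-sensitivity at most $\Delta$, are released with independent $N(0,1)$ noise in every coordinate. Let $\zeta=R\Delta^2/2$. The result is $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\,\delta)$-differentially private for every $\delta>0$.
\end{fact}

We also use the multiplicative Chernoff bound in the following form.

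\begin{fact}\label{fact:chernoff}
Let $\bar X$ be the average of $N$ i.i.d.\ variables in $[0,M]$ with mean $\mu$, and let $P>0$. Each of the inequalities $\bar X\le 2\mu+MP/N$ and $\mu\le2\bar X+2MP/N$ fails with probability at most $e^{-P}$.
\end{fact}

\subsection{Traitor Tracing with a Random Oracle}

Let $H:\bits^\lambda\to\bits^\lambda$ be uniformly random. We call its inputs \emph{positions}. A scheme consists of four randomized oracle algorithms.
\begin{itemize}
\item $\Gen^H$ outputs a master key $\mk$ and user keys $x_1,\dots,x_n\in\bits^d$.
\item $\Enc^H(\mk,b)$ encrypts a bit $b$ to a ciphertext $c\in\bits^\ell$.
\item $\Dec^H(x,c)$ outputs a bit.
\item $\Trace^H(\mk,\mathcal P)$ receives the description of a decoder $\mathcal P$, and outputs an element of $[n]\cup\{\bot\}$.
\end{itemize}
We do not bound the length of $\mk$, or the number of queries made by $\Gen$, $\Enc$ and $\Trace$.

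A \emph{sample} is a pair $(c,b)$, where $b$ is uniform and $c\gets\Enc^H(\mk,b)$. The scheme is \emph{correct} if $\Pr[\Dec^H(x_i,c)=b]\ge0.99$, over $H$, $\Gen$, a uniform user $i$ and a sample. A \emph{$q$-query pirate} receives the keys of a coalition $S\subseteq[n]$ and $q$ independent samples. It makes at most $q$ oracle queries and outputs a decoder $\mathcal P$, which itself makes at most $q$ queries. Neither is limited in running time. The decoder is \emph{useful} if, for the given $H$ and $\mk$, it satisfies $\Pr[\mathcal P^H(c)=b]\ge0.9$ on a new sample.

\begin{definition}[Security]\label{def:secure}
A scheme is \emph{$q$-secure} if every $q$-query pirate satisfies both of the following.
\begin{enumerate}
\item For $S=[n]$, $\ \Pr[\mathcal P\text{ is useful and }\Trace\text{ outputs }\bot]\le1/3$.
\item For every $i$ and $S=[n]\setminus\{i\}$, $\ \Pr[\Trace\text{ outputs }i]\le1/(100n)$.
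\end{enumerate}
\end{definition}

This is much weaker than the usual requirement, which has negligible errors and a black-box tracer.

\begin{definition}[Layers]\label{def:layers}
Suppose that, for all inputs and all oracle answers, $\Dec$ makes at most $T$ queries in $R\le T$ rounds. The queries of a round may depend only on answers from earlier rounds. We say that $\Dec$ is \emph{$\rho$-layered} if the positions can be partitioned into \emph{layers} $U_1,U_2,\dots$, and the rounds into consecutive intervals $I_1,I_2,\dots$ of length at most $\rho$, so that every query made during $I_a$ lies in $U_a$.
\end{definition}

Every $R$-round algorithm is $R$-layered, with a single layer. An algorithm that tags each query with its round is $1$-layered. We assume without loss of generality that $\Dec$ never repeats a query.

\section{Resampling Rarely Queried Positions}

For a set $Z$ of positions, let $H^Z$ be $H$ with its values on $Z$ replaced by fresh uniform strings. The following lemma applies to any oracle with independent uniform values.

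\begin{lemma}\label{lem:resample}
Let $Y$ be a random variable with $I(H;Y)\le K$. Using $Y$ and independent coins, choose a set $Z$ of positions and a Boolean decision tree $\mathcal T$ that makes at most $T$ queries. Suppose that $\Pr[z\in Z\mid Y]\le\eta$ for every position $z$. Then for every integer $k\ge1$,
\[
\bigl|\,\E[\mathcal T(H)]-\E[\mathcal T(H^Z)]\,\bigr|\ \le\ \sqrt{2K/k}+2kT\eta .
\]
\end{lemma}

\begin{proof}
Given $Y$, draw $k$ independent copies $(Z_a,\mathcal T_a,f_a)$, where $f_a$ denotes the fresh strings for $Z_a$. For $a=1,\dots,k$ in turn, evaluate both $\mathcal T_a(H)$ and $\mathcal T_a(H^{Z_a})$. Let $\Delta_a\in[-1,1]$ be their difference. Each $\E[\Delta_a]$ equals the difference that we want to bound.

Condition on $Y$, all the coins, and the answers seen before step $a$. Let $\gamma_a$ be the KL divergence of the true law of the answers in step $a$ from the \emph{ideal} law, in which every position not yet seen receives an independent uniform value. Since $H$ is uniform, $I(H;Y)$ is the expected divergence of the law of $H$ given $Y$ from uniform. Data processing and the chain rule give $\sum_a\E[\gamma_a]\le K$. Fix $a$ with $\E[\gamma_a]\le K/k$. By the inequalities of Pinsker and Jensen, passing to the ideal law changes $\E[\Delta_a]$ by at most $\sqrt{2K/k}$.

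At most $2kT$ positions are seen before step $a$. Given $Y$, they are independent of $Z_a$, so $Z_a$ contains one of them with probability at most $2kT\eta$. If it contains none, then under the ideal law $H$ and $H^{Z_a}$ are identically distributed once we average over $f_a$. In that case $\Delta_a$ has mean zero.
\end{proof}

\section{A Differentially Private Pirate}\label{sec:pirate}

Fix a scheme with $\rho$-layered decryption, and put
\[
P=\lceil C_0\,T\lambda\ln(2n)\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. In particular, each of $R$, $T$ and $T\lambda$ is smaller than $P$ by a large constant factor. This section and the next prove the following theorem.

\begin{theorem}\label{thm:pirate}
If the scheme is correct and $n\ge\sqrt d\,\ell\,P^{28\rho}$, then there is a $3n^3$-query pirate with the following properties.
\begin{enumerate}
\item For every fixed oracle and fixed samples, its output is a $(1,\frac1{100n})$-differentially private function of $(x_1,\dots,x_n)$.
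\item Given all $n$ keys, it outputs a useful decoder with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\subsection{Parameters}

If round $j$ is the $r$-th round of its interval, let $\kappa_j=P^{11r}$. Let $\kappa=P^{11\rho}$, so that $P^{11}\le\kappa_j\le\kappa$. Define
\[
N=d\kappa^2P^4,\qquad
w_j=\frac1{d\kappa_j^2},\qquad
\theta_j=\frac1{\ell\kappa_j},\qquad
\tau_j=\frac{\theta_jP}{N}.
\]
The last three are the thresholds for patches, lists and dictionaries. We will use the relations
\begin{equation}\label{eq:params}
w_jN\ge P^4,\qquad \frac{w_j}{\theta_j^2}=\frac{\ell^2}{d},\qquad n\ge\sqrt d\,\ell\,\kappa^2P^6 .
\end{equation}
The pirate uses $R+1$ \emph{batches} of $N$ samples each.

\subsection{Simulated Decryption}

A \emph{patch} for round $j$ is a partial function from positions to $\bits^\lambda$ that is defined on at most $T/w_j$ positions. An \emph{extended key of order $j$} is a tuple $e=(x,\pi_1,\dots,\pi_j)$, where $x\in\bits^d$ and $\pi_s$ is a patch for round $s$. Patches need not agree with $H$. Let $\mathcal E_j$ be the set of extended keys of order $j$. Then
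\begin{equation}\label{eq:count}
\log_2|\mathcal E_j|\le d+3\lambda RTd\kappa^2\le N/P^2 .
\end{equation}

For each round $s$, the pirate will construct a set $D_s$ of positions (the dictionary), and a rule that assigns to every ciphertext $c$ a set $L_s(c)$ of positions (its list). A \emph{simulated run} of $e$ on $c$ executes $\Dec(x,c)$, and answers a query $z$ in round $s$ with
\[
\begin{cases}
\pi_s(z)&\text{if this is defined},\\
H(z)&\text{otherwise, if }z\in D_s\cup L_s(c),\\
\text{a fresh uniform string}&\text{otherwise.}
\end{cases}
\]
A query of the third kind is \emph{uncovered}.

When we discuss round $j$, we write $p_{e,c}(z)$ for the probability that $z$ is queried in round $j$, after the first $j-1$ rounds of $e\in\mathcal E_{j-1}$ on $c$ have been simulated. Thus $0\le p_{e,c}(z)\le1$ and $\sum_zp_{e,c}(z)\le T$. The values of $H$ on $\bigcup_{s<j}(D_s\cup L_s(c))$ determine $p_{e,c}$ for \emph{all} $e$ simultaneously.

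The pirate keeps a secret extended key $e_i$ for each user, initially just $x_i$. We abbreviate
\[
p_{i,c}=p_{e_i,c},\qquad \varphi_c=\frac1n\sum_{i=1}^np_{i,c}.
\]
In round $j$, these symbols always refer to the extended keys of order $j-1$.

\subsection{The Construction}

The pirate appears in Figure~\ref{fig:pirate}. In phase $j$, all vectors are indexed by the layer used in round $j$.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Phase $j$}, for $j=1,\dots,R$. Let $c_1,\dots,c_N$ be the ciphertexts of batch $j$.
\begin{enumerate}
\item \emph{Patches.} For each user $i$, let
\[
s_i(z)=\frac1N\sum_{u=1}^Np_{i,c_u}(z),\qquad v_i(z)=\min\{s_i(z),w_j\}.
\]
The user's next patch is the restriction of $H$ to $\{z:s_i(z)\ge w_j\}$. Let $v=\frac1n\sum_iv_i$.

\item \emph{Release.} Add independent Gaussian noise of standard deviation $\theta_j/P$ to every coordinate of $\varphi_{c_1},\dots,\varphi_{c_N}$, and of standard deviation $\tau_j/P$ to every coordinate of $v$. Call the results $\tilde\varphi_1,\dots,\tilde\varphi_N,\tilde v$. Let $\Pi_j$ consist of these vectors and a uniform index $u^*\in[N]$.

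\item \emph{Dictionary.} Let $D_j=\{z:\tilde v(z)\ge\tau_j/2\}$. If $|D_j|>4T/\tau_j$, replace it by $\emptyset$.

\item \emph{Lists.} Let $\mu_1$ be uniform on $\mathcal E_{j-1}$. For $u=1,\dots,N$:
\begin{itemize}
\item Define the rule $L^u(c)=\{z:\E_{e\sim\mu_u}[p_{e,c}(z)]\ge\theta_j/P^3\}$.
\item Let $B_u=\{z:\tilde\varphi_u(z)\ge\theta_j/2\}$. If $|B_u|>4T/\theta_j$, replace it by $\emptyset$.
\item Let $g_u(e)=\frac1T\sum_{z\in B_u\setminus L^u(c_u)}p_{e,c_u}(z)$, and let $\mu_{u+1}(e)\propto\mu_u(e)(1+g_u(e))$.
\end{itemize}
Set $L_j=L^{u^*}$.
\end{enumerate}
\textbf{Output.} Find $\hat e\in\mathcal E_R$ whose simulated run has the least average error probability on batch $R+1$. Output the decoder that, given $c$, computes and queries $L_1(c),\dots,L_R(c)$ in order, and then returns the result of a simulated run of $\hat e$ on $c$. The decoder stores the list rules, $\hat e$, and the values of $H$ on the dictionaries.
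\end{framed}
\vspace{-4mm}
\caption{The pirate.}\label{fig:pirate}
\end{figure}

Every list satisfies $|L_j(c)|\le TP^3/\theta_j$. Hence the decoder makes at most $P^5\ell\kappa\le n$ queries. The pirate uses $(R+1)N\le n^2$ samples. By~\eqref{eq:params}, it makes at most $n^3$ queries for the patches, at most $n^3$ for the dictionaries, and at most $n^3$ for the lists of its samples.

\subsection{Privacy}

Up to rescaling, phase $j$ releases $\frac1n\sum_iy_i$ with standard Gaussian noise, where
\[
y_i=\Bigl(\tfrac P{\theta_j}\,p_{i,c_1},\ \dots,\ \tfrac P{\theta_j}\,p_{i,c_N},\ \tfrac P{\tau_j}\,v_i\Bigr).
\]
We have $\|p_{i,c}\|_2^2\le T$ and $\|v_i\|_2^2\le Tw_j$. So by~\eqref{eq:params},
\begin{equation}\label{eq:norm}
\|y_i\|_2^2\le\frac{NTP^2}{\theta_j^2}+\frac{Tw_jN^2}{\theta_j^2}\le2\Xi,
\qquad\text{where }\ \Xi=\frac{T\ell^2N^2}{d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pirate}, Part 1]
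Fix $H$ and the samples. Given the earlier releases, $y_i$ depends on no key other than $x_i$. The vectors $y_i$ are nonnegative, so each release has squared sensitivity at most $4\Xi/n^2$. Fact~\ref{fact:gauss} applies with
\[
\zeta=\frac{2R\Xi}{n^2}\le\frac{d\ell^2\kappa^4P^{10}}{n^2}\le P^{-2},
\]
and gives $(1,\frac1{100n})$-differential privacy for $(\Pi_1,\dots,\Pi_R)$. The dictionaries, the list rules and $\hat e$ are functions of these releases, $H$ and the samples. In particular, $\hat e$ is selected from all of $\mathcal E_R$, without reference to the users' extended keys. Hence the decoder has the same guarantee.
\end{proof}

\section{Accuracy of the Pirate}\label{sec:accuracy}

Draw $H$, run $\Gen$, and run the pirate on all $n$ keys. Then draw a uniform user $i$ and a new sample $(c,b)$. Let $A_j$ be the probability that $\Dec(x_i,c)=b$ when rounds $1,\dots,j$ are simulated with the user's extended key and the later rounds are answered by $H$. Correctness says that $A_0\ge0.99$. The main step is the following.

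\begin{lemma}\label{lem:hybrid}
For every $j\in[R]$, we have $|A_j-A_{j-1}|\le5/P$.
\end{lemma}

Fix $j$, and write $w,\theta,\tau$ for $w_j,\theta_j,\tau_j$. It is convenient to draw the user and the sample in two stages. First draw a \emph{group} of
\[
m=\frac{P^7N\ell}{d\kappa_j}
\]
users, independently and with replacement, together with a \emph{test batch} of $N$ new samples. Then choose a uniform \emph{cell}, meaning one member of the group and one test sample. The pirate knows nothing about the group or the test batch.

Call the noise \emph{small} if no noise variable exceeds $P/4$ standard deviations in absolute value. By a union bound, this fails with probability at most $2R(N+1)2^\lambda e^{-P^2/32}\le P^{-2}$. The vectors $\varphi_c$ and $v$ have $\ell_1$-norm at most $T$. So when the noise is small, no set in Figure~\ref{fig:pirate} is replaced by $\emptyset$, and
\begin{equation}\label{eq:small}
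\varphi_{c_u}(z)>\theta\ \Longrightarrow\ z\in B_u,
\qquad\qquad
z\notin D_j\ \Longrightarrow\ v(z)\le\tau .
\end{equation}

\subsection{Uncovered Positions Are Rarely Queried}

Let $\omega(z)$ be the probability, over the cell and the coins of the simulated run, that $z$ is an uncovered query in round $j$. Write $\omega=\omega^++\omega^-$, where $\omega^+(z)$ is the contribution of test ciphertexts with $\varphi_c(z)>\theta$. We show that $\omega^+$ has small total mass, and that $\omega^-$ is small everywhere.

\begin{claim}\label{clm:plus}
$\E\bigl[\sum_z\omega^+(z)\bigr]\le3T/P^2$.
\end{claim}

\begin{proof}
By the definition of $L^u$,
\[
\E_{e\sim\mu_u}[g_u(e)]\le\frac{|B_u|}T\cdot\frac\theta{P^3}\le\frac4{P^3}.
\]
We have $1+g\ge2^g$ for $g\in[0,1]$, and $\mu_{N+1}(e)\le1$. Hence every $e$ satisfies
\[
2^{\sum_ug_u(e)}\le|\mathcal E_{j-1}|\,(1+4/P^3)^N .
\]
By~\eqref{eq:count}, this gives $\frac1N\sum_ug_u(e)\le2/P^2$.

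Let $M_u(c)$ be the sum of $\varphi_c(z)$ over those $z\notin L^u(c)$ with $\varphi_c(z)>\theta$. It is at most $T$. When the noise is small, \eqref{eq:small} gives $M_u(c_u)\le\frac Tn\sum_ig_u(e_i)$. Therefore
\[
\frac1N\sum_u\E[M_u(c_u)]\le\frac{2T}{P^2}+\frac T{P^2}.
\]
The function $M_u$ depends on batch $j$ only through its first $u-1$ samples. So $M_u(c_u)$ has the same expectation as $M_u(c)$ for a new ciphertext $c$. Finally, $\E[\sum_z\omega^+(z)]\le\E[M_{u^*}(c)]$.
\end{proof}

\begin{claim}\label{clm:minus}
With probability at least $1-1/P$, every position $z$ satisfies $\omega^-(z)\le67\tau$.
\end{claim}

\begin{proof}
Condition on $H$, the output of $\Gen$, and phases $1,\dots,j-1$. This fixes the maps $c\mapsto p_{i,c}$. Batch $j$ and the test batch still consist of i.i.d.\ samples. We assume that the noise is small and that all the applications of Fact~\ref{fact:chernoff} below succeed. There are $O(n2^\lambda)$ of them, so these assumptions fail with probability at most $1/P$.

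Fix $z$. If $z\in D_j$ then $\omega(z)=0$, so assume that $z\notin D_j$. Define
\[
F=\{i:\E_c[p_{i,c}(z)]\le3w\},
\]
which depends on neither batch. If $z$ is not in the round-$j$ patch of user $i$, then $s_i(z)<w$, and so $\E_c[p_{i,c}(z)]\le2w+2P/N\le3w$. Thus only users in $F$ contribute to $\omega(z)$. For $i\in F$, the average of $p_{i,c}(z)$ over either batch is at most $6w+P/N\le7w$. In particular, $s_i(z)\le7v_i(z)$.

Next consider the statistic
\[
X(c)=\min\Bigl\{\theta,\ \frac1n\sum_{i\in F}p_{i,c}(z)\Bigr\}.
\]
By~\eqref{eq:small}, its average over batch $j$ is at most $7v(z)\le7\tau$. Since $\theta P/N=\tau$, its mean is at most $16\tau$, and its average over the test batch is at most $33\tau$.

For $i\in F$, let $a_i$ be the average of $p_{i,c}(z)\cdot\mathbf 1[\varphi_c(z)\le\theta]$ over the test batch. For $i\notin F$, let $a_i=0$. We have shown that $a_i\le7w$ and $\frac1n\sum_ia_i\le33\tau$. The group is independent of these numbers. So their average over the group is at most $66\tau+7wP/m\le67\tau$, where we used $wP/m=\tau/P^7$. This average is an upper bound on $\omega^-(z)$.
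\end{proof}

\subsection{The Simulation Knows Little About the Oracle}

Let $H^-$ be the restriction of $H$ to the layers that precede the layer of round $j$, and let $H^+$ be the rest of $H$. For $s<j$, let $V_s$ list the values of $H$ on
\begin{itemize}
\item the round-$s$ patches of the group's members,
\item the dictionary $D_s$, and
\item the lists $L_s(c)$, for every $c$ in batches $1,\dots,j$ and in the test batch.
\end{itemize}
Let $G$ consist of the group's original keys and the samples in those batches. Define
\[
Y=(H^-,\ G,\ \Pi_1,V_1,\ \dots,\ \Pi_{j-1},V_{j-1},\ \Pi_j).
\]
Inspecting Figure~\ref{fig:pirate} and using induction on $s$ gives two facts. The entries of $Y$ before $\Pi_s$ determine the vectors $y_i$ of phase $s$ for the group's members. The entries before $V_s$ determine the positions whose values $V_s$ lists. It follows that, for every cell, $Y$ determines the law of the first $j-1$ simulated rounds and which queries in round $j$ are uncovered. In particular, $Y$ determines $\omega$.

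\begin{claim}\label{clm:info}
$I(H^+;Y)\le3/(P^4\tau)$.
\end{claim}

\begin{proof}
We apply the chain rule to the entries of $Y$ in order. The first entry is independent of $H^+$. The entry $G$ contributes at most its length.

Consider $\Pi_s$. Condition on $H$, the output of $\Gen$, all the samples, the group and the earlier releases. After rescaling, the vector in $\Pi_s$ is then a standard Gaussian centered at the average $\bar y$ of all $n$ vectors $y_i$. Compare it with the standard Gaussian centered at the average $\hat y$ over the group. The latter law is determined by the earlier entries of $Y$. Conditional mutual information is at most the expected divergence from any reference law determined by the conditioning. So $\Pi_s$ contributes at most
\[
\tfrac12\,\E\|\bar y-\hat y\|_2^2\le\Xi/m .
\]
Here we used~\eqref{eq:norm}, and the fact that the group is independent of the pirate's run.

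If round $s$ belongs to an earlier layer, then $V_s$ is determined by the entries before it, and contributes nothing. Otherwise $\kappa_s\le\kappa_j/P^{11}$, and we charge $V_s$ its full length. There are at most $R$ such rounds.

The table collects the contributions. In its last three rows, $\kappa_s$ may be taken to equal $\kappa_j/P^{11}$. Recall that $\tau=P/(N\ell\kappa_j)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{source}&\text{contribution at most}&\text{times $\tau$, at most}\\ \hline
\text{keys of the group}&md&P^{8}/\kappa_j^2\le P^{-14}\\
\text{samples}&(R+1)N(\ell+1)&P^2/\kappa_j\le P^{-9}\\
\text{releases}&R\,\Xi/m&P^{-4}\\
\text{patch values}&R\cdot m\cdot T\lambda/w_s&P^{10}\kappa_s^2/\kappa_j^2\le P^{-12}\\
\text{dictionary values}&R\cdot4T\lambda/\tau_s&P^2\kappa_s/\kappa_j\le P^{-9}\\
\text{list values}&R\cdot(R+1)N\cdot T\lambda P^3/\theta_s&P^7\kappa_s/\kappa_j\le P^{-4}
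\end{array}
\]
The last column sums to at most $3P^{-4}$.
\end{proof}

\subsection{Putting Together the Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
Given $Y$, choose a uniform cell and simulate its first $j-1$ rounds. Let $\mathcal T$ be the decision tree that continues the run from round $j$, and accepts if the output is the cell's bit $b$. By Definition~\ref{def:layers}, this tree queries only $H^+$. We have $A_{j-1}=\E[\mathcal T(H^+)]$.

Let $Z^*$ be the set of uncovered queries in round $j$. The patches of real users agree with $H$, and $\Dec$ never repeats a query. Hence $A_j=\E[\mathcal T((H^+)^{Z^*})]$.

Put $\eta=134\tau$ and $Z=\{z\in Z^*:\omega(z)\le\eta\}$. Since $Y$ determines $\omega$, the pair $(Z,\mathcal T)$ is generated from $Y$ and independent coins, and $\Pr[z\in Z\mid Y]\le\eta$. Apply Lemma~\ref{lem:resample} with Claim~\ref{clm:info} and the integer $k=1/(P^2\tau)$. This gives
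\[
\bigl|A_{j-1}-\E[\mathcal T((H^+)^Z)]\bigr|\le\frac{\sqrt6}P+\frac{268\,T}{P^2}\le\frac3P .
\]
In the event of Claim~\ref{clm:minus}, every $z$ with $\omega(z)>\eta$ satisfies $\omega(z)\le2\omega^+(z)$. By Claim~\ref{clm:plus},
\[
\Pr[Z\ne Z^*]\le\frac1P+\frac{6T}{P^2}\le\frac2P .
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pirate}, Part 2]
Lemma~\ref{lem:hybrid} gives $A_R\ge0.99-5R/P\ge0.98$. Condition on $H$, the output of $\Gen$ and the $R$ phases. For $e\in\mathcal E_R$, let $\mathrm{err}(e)$ be the error probability of its simulated run on a new sample. The users' extended keys belong to $\mathcal E_R$, so the expectation of $\min_e\mathrm{err}(e)$ is at most $0.02$.

Batch $R+1$ has not been used so far. By Hoeffding's inequality and~\eqref{eq:count}, the largest difference between $\mathrm{err}(e)$ and its estimate from that batch has expectation at most $\sqrt{\ln(2|\mathcal E_R|)/(2N)}\le1/P$. Therefore $\E[\mathrm{err}(\hat e)]\le0.02+2/P\le0.03$. By Markov's inequality, $\mathrm{err}(\hat e)\le0.1$ with probability at least $0.7$.
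\end{proof}

\section{Lower Bounds for Traitor Tracing}

\subsection{Random Oracles}

The next theorem gives Theorem~\ref{thm:i1} when $\rho=1$, and Theorem~\ref{thm:i2} when $\rho=R$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Every correct and $3n^3$-secure scheme whose decryption is $\rho$-layered and makes at most $T$ queries satisfies
\[
n\le\sqrt d\cdot\ell\cdot\bigl(C\,T\lambda\ln(2n)\bigr)^{28\rho}.
\]
\end{theorem}

\begin{proof}
Otherwise Theorem~\ref{thm:pirate} applies. Run its pirate on all $n$ keys. The decoder is useful with probability at least $2/3$, so by security $\Trace$ accuses someone with probability at least $1/3$. Hence some user $i$ is accused with probability at least $1/(3n)$.

The coalition $[n]\setminus\{i\}$ can run the same pirate with $0^d$ in place of $x_i$. By security, user $i$ is then accused with probability at most $1/(100n)$. Apply differential privacy for each fixed choice of $H$, the output of $\Gen$ and the samples, and then average. We obtain
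\[
\frac1{3n}\le\frac e{100n}+\frac1{100n},
\]
which is false.
\end{proof}

In particular, suppose that $d=n^{a+o(1)}$, $\ell=n^{b+o(1)}$ and $(T\lambda\log n)^\rho=n^{o(1)}$. Then $a+2b\ge2$, which is the curve~\eqref{eq:curve}.

\subsection{Ideal Key Agreement}

Let $f:\bits^\lambda\to\bits^{3\lambda}$ be a random function. Let $h$ assign an independent random $\lambda$-bit string to each unordered pair of $3\lambda$-bit strings. The \emph{key-agreement oracle} answers two kinds of queries:
\[
\mathsf{Pub}(s)=f(s),\qquad\qquad\mathsf{Key}(s,p)=h(\{f(s),p\}).
\]
Two parties who hold $s$ and $s'$ can both compute $\mathsf{Key}(s,f(s'))=\mathsf{Key}(s',f(s))$. This yields key agreement and public-key encryption. Theorem~\ref{thm:main} does not apply directly, because the pirate cannot query $h$ at a position of its choice. Our last result formalizes Theorem~\ref{thm:i3}.

\begin{theorem}\label{thm:ka}
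There is an absolute constant $C$ such that the following holds. Let $n\le2^{\lambda/2}$. Every correct and $3n^3$-secure scheme relative to the key-agreement oracle, whose decryption makes at most $T$ queries in $R$ rounds, satisfies
\[
n\le\sqrt d\cdot\ell\cdot\bigl(C\,T\lambda\ln(2n)\bigr)^{56R}.
\]
\end{theorem}

\begin{proof}
Modify $\Dec$ so that it asks $\mathsf{Pub}(s)$ in an earlier round than any query $\mathsf{Key}(s,p)$. This at most doubles $T$ and $R$. We can now regard $\Dec$ as querying the oracle $H=(f,h)$, whose values are independent and uniform. The query $\mathsf{Key}(s,p)$ accesses the position $\{a,p\}$ of $h$, where $a$ is the answer that $\Dec$ received to $\mathsf{Pub}(s)$. We may assume that no position is accessed twice. We use a single layer, and increase $C_0$ to allow for queries and answers of $O(\lambda)$ bits.

In a simulated run, call a query $\mathsf{Key}(s,p)$ \emph{spurious} if the preceding $\mathsf{Pub}(s)$ was answered with a fresh string. Call every other query \emph{genuine}. Run the pirate of Figure~\ref{fig:pirate} with three changes:
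\begin{itemize}
\item Patches, dictionaries, lists and released vectors are indexed by queries, rather than by positions.
\item The probabilities $p_{e,c}$ count only genuine queries.
\item Spurious queries are always uncovered.
\end{itemize}
The pirate and its decoder now use only the permitted interface. The proof of privacy and the query count are unchanged.

For a real user, a genuine query accesses the same position as it would through the true interface. So every covered query receives the true value of $H$ at the position that it accesses. Claims~\ref{clm:plus} and~\ref{clm:minus}, read as statements about genuine queries, hold with the same proofs. So does Claim~\ref{clm:info}, with $V_s$ listing the oracle's replies.

It remains to pass from queries to positions in the proof of Lemma~\ref{lem:hybrid}. Define $\omega(z)$ for positions $z$ as before; it is still determined by $Y$. Let $\omega^+(z)$ be the contribution of genuine queries $q$ with $\varphi_c(q)>\theta$, and let $\omega^-(z)$ be the rest. The total mass of $\omega^+$ is bounded by Claim~\ref{clm:plus}.

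The function $f$ is injective except with probability $2^{-\lambda}\le1/P$. In that case each position is accessed by at most two distinct genuine queries, which contribute at most $134\tau$ to $\omega^-(z)$. A spurious query accesses $z$ only if one of at most $T$ fresh $3\lambda$-bit strings equals a component of $z$. This has probability at most $2T\,2^{-3\lambda}$, which is at most $\tau$ because $1/\tau\le n^3$, $2T\le n$ and $n\le2^{\lambda/2}$. Thus $\omega^-(z)\le135\tau$ for every $z$, except with probability $2/P$.

Taking $\eta=270\tau$ now proves Lemma~\ref{lem:hybrid} with $6/P$ in place of $5/P$. The rest of the argument is unchanged, with $\rho$ equal to twice the original number of rounds.
\end{proof}

\end{document}
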